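# ROBUST FEEDBACK IN HETEROSCEDASTIC LINEAR MODELS WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: Primary 62J05; Secondary 62G35, 62G20, 62C20.

*Key words and phrases.* Feedback, variance functions, weighted M-estimates, adaptation, exact minimax risk, increasing dimension.

**Abstract.** When the error scale in a linear model is a function $H$ of the mean, the sizes of the residuals carry information about the regression parameter. Carroll and Ruppert warned that using this "feedback" is not robust, either to the error distribution or to small errors in $H$. We remove both objections when the number $p$ of parameters tends to infinity. The design is fixed, with leverages $o(1/\log N)$ and bounded or slowly growing means. The errors are symmetric, with scales bounded away from zero and infinity, and the loss is the total squared error of the fitted means.

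Suppose that the error density has finite information for location and scale, and that $\log H$ has $s\ge2$ square integrable derivatives. We find the exact local minimax value of the loss, and attain it with one estimate which knows neither $H$, $s$ nor the density. We give a necessary and sufficient condition for this value to equal the Cramér–Rao value with $H$ and the density known. With bounded means, the condition holds for every such design if $p\gg N^{1/(2s+1)}$, while if $p\ll N^{1/(2s+1)}$ there are designs in which feedback gains nothing. If the scales are not a function of the mean, the same estimate is asymptotically no worse than a smooth weighted M-estimate whose weights are any fixed continuous function of the mean with a positive finite limit at infinity.

## 1. Introduction.

Let

$$Y_i=\tau_i+\sigma_i\varepsilon_i,\qquad \tau_i=x_i\beta,\qquad i=1,\dots,N, \tag{1.1}$$

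where the $x_i$ are the rows of a known $N\times p$ matrix $X$, and the $\varepsilon_i$ are independent with a common unknown symmetric distribution $F$. In many applications the scale is thought to depend on the mean,

$$\sigma_i=H(\tau_i). \tag{1.2}$$

This relation can be used in two ways.

The first is to construct weights. Carroll and Ruppert (1982a) proved that, for parametric $H$, an M-estimate with estimated weights is asymptotically equivalent to the one with known weights. Carroll (1982) and Robinson (1987) obtained such results for least squares with a nonparametric variance function. In all of this work the estimate with known weights is the ideal.

The second is feedback, which Jobson and Fuller (1980) showed can improve on that ideal. If $F$ has informations $I_1$ for location and $I_2$ for scale, the information about $\beta$ in $Y_i$ is

$$x_i'x_i\,\{I_1+I_2H'(\tau_i)^2\}/H(\tau_i)^2 . \tag{1.3}$$

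Weighting recovers at most the first term. Section 5 of Carroll and Ruppert (1982a) leaves open how the second term could be recovered robustly when $F$ is not normal. It also reports that an error of order $N^{-1/2}$ in $H$ can wipe out the gain; see Carroll and Ruppert (1982b). Their analysis is for fixed $p$.

The difficulty is that a change in $\beta$ and a change in $H$ can have similar effects on the scales, so that the orthogonality condition for adaptation (Stein (1956), Bickel (1982)) fails. For fixed $p$ and random $x$, the theory of single-index models describes the resulting loss: $x$ is replaced in the score by $x-E(x\mid\tau)$ (Ma and Zhu (2013)). Shao, Cook and Weisberg (2010) show that the direction of $\beta$ can be estimated adaptively if $E(x\mid\tau)$ is linear, and conjecture that it cannot be otherwise. For growing $p$, Baby, Das, Nagaraj and Netrapalli (2023) obtain rates, up to logarithms, for Gaussian designs and a known form of $H$, namely $H(\tau)=|\tau|$.

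We let $p\to\infty$ and study the loss

$$L(b)=\sum_{i=1}^N(x_ib-\tau_i)^2 \tag{1.4}$$

for fixed designs. The conditions are B1–B4 of Section 3. Our first aim is to determine exactly how much feedback is worth when $H$ is smooth but unknown, and to obtain that amount without knowing $F$ (Theorems 1 and 2). Our second is to show that the same estimate is safe when (1.2) is false (Theorem 3). Our third is to decide when the whole of (1.3) can be recovered (Theorem 4). For bounded means and twice differentiable $H$ with $H''$ square integrable, this is so for every design satisfying B1 once $p/N^{1/5}\to\infty$, and the exponent $1/5$ is sharp.

Several ideas are borrowed. The form of the risk bound follows Pinsker (1980), and its proof by the van Trees inequality follows Belitser and Levit (1995) and Gill and Levit (1995). Balancing variance against worst-case bias by a convex program is as in Donoho (1994) and Armstrong and Kolesár (2021). Selection on held-out data is standard; see Wegkamp (2003). That dimension can protect against a false restriction is familiar from Stein shrinkage (Hansen (2016)).

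The results concern total loss. They do not cover single coefficients, and they do not contradict the conclusions of Carroll and Ruppert for fixed $p$. The estimate is designed for the proofs, and we have not studied it in small samples.

## 2. A class of robust feedback estimates.

Since (1.4) is invariant under reparametrization, we take $X'X=I$. Then $L(b)=|b-\beta|^2$, and the leverages $h_i=|x_i|^2$ sum to $p$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. Put

$$h=\max_i h_i,\qquad \eta=(h\log N+1/p)^{1/10}. \tag{2.1}$$

For an integer $s\ge2$, let $\mathcal W_s$ be the Hilbert space of functions $\gamma=\gamma_0+\gamma_1$ on the line, with $\gamma_0$ constant and

$$\|\gamma\|_s^2=\gamma_0^2+\int\{\gamma_1^2+(\gamma_1^{(s)})^2\}<\infty .$$

For $t\in R^N$ let $\Phi_t\gamma=(\gamma(t_1),\dots,\gamma(t_N))'$. The matrix $\Phi_t\Phi_t^*$ has entries

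$$1+\frac1{2\pi}\int\frac{\cos\{\omega(t_i-t_l)\}}{1+\omega^{2s}}\,d\omega .$$

Fix an odd function $\psi=\rho'$ such that $\psi,\psi',\psi''$ are bounded and $\psi'(y)\ge c/(1+y^2)$, for example $\psi=\arctan$. For a set $S$ of indices and weights $w_i>0$, let $\tilde\beta(S,w)$ minimize

$$\sum_{i\in S}\big[\rho\{w_i(Y_i-x_ib)\}+(|x_ib|-1/\eta)_+^2\big]. \tag{2.2}$$

This is a weighted M-estimate, with a penalty that acts only on very large fitted values.

We form a list of candidate estimates and choose among them. Draw independent uniform variables $U_i$ on $[0,1]$, and set aside $V=\{i:U_i\le\eta\}$. Candidate $k$ specifies a rational $\pi_k\in(0,1/4)$ and a working log scale function $g_k$. The $g_k$ come from a countable set which is dense in every $\mathcal W_s$, each member being a constant plus a $C_c^\infty$ function. Define

$$S_1=\{i:\eta<U_i\le\eta+\pi_k\},\qquad S_2=\{i:U_i>\eta+\pi_k\},$$

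$$\tilde\beta=\tilde\beta(S_1,1),\qquad t=X\tilde\beta,\qquad \hat w_i=e^{-g_k(t_i)} .$$

A *weighted candidate* is $\hat\beta_k=\tilde\beta(S_2,\hat w)$.

A *feedback candidate* also specifies an integer $s\ge2$, positive rationals $j_1,j_2,r_k$, an odd function $\psi_k$ and an even function $\chi_k$. Here $\psi_k$ comes from a countable, uniformly dense set of odd $C_c^\infty$ functions, and $\chi_k$ is a rational constant plus a member of such a set of even functions. Let $\hat W=\operatorname{diag}(\hat w_i)$ and $\hat D=\operatorname{diag}(g_k'(t_i))$. Let $\hat T_1,\hat T_2$ be the $p\times N$ matrices, with zero columns outside $S_2$, which minimize

$$|T_1|^2/j_1+|T_2|^2/j_2+r_k^2\|T_2\Phi_t\|^2\quad\text{subject to}\quad T_1\hat WX+T_2\hat DX=I . \tag{2.3}$$

With $\boldsymbol\psi$ and $\boldsymbol\chi$ the vectors of values of $\psi_k$ and $\chi_k$ at $\hat w_i(Y_i-t_i)$, put

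$$\hat\beta_k=\tilde\beta+\hat T_1\boldsymbol\psi/j_1+\hat T_2\boldsymbol\chi/j_2 . \tag{2.4}$$

The last term is the feedback. The constraint in (2.3) cancels the error of $\tilde\beta$ to first order. The term $\|T_2\Phi_t\|^2$ controls the bias caused by using the wrong variance function.

Enumerate all candidates once and for all, and set to zero any estimate that is undefined. Our estimate $\hat\beta$ is the one, among the first $\lfloor1/\eta\rfloor$ candidates, which is closest to $\tilde\beta(V,1)$. It depends only on the data, on $\psi$ and on the random split.

## 3. The value of feedback.

Suppose $F$ has a density $f$, and put

$$\ell_1=-f'/f,\qquad \ell_2(y)=y\ell_1(y)-1,\qquad I_j=E\ell_j^2(\varepsilon_1).$$

A *reference model* consists of means $\tau^0=X\beta^0$, which may depend on $N$, and a fixed function $g=\log H\in\mathcal W_s$. If the means are bounded, this restricts $H$ only near their range. Let

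$$W=\operatorname{diag}(e^{-g(\tau_i^0)}),\qquad D=\operatorname{diag}(g'(\tau_i^0)),\qquad \Phi=\Phi_{\tau^0}.$$

For a nonnegative operator $\Sigma$ on $\mathcal W_s$ define

$$J(\Sigma)=I_1X'W^2X+X'D\,(I_2^{-1}I+\Phi\Sigma\Phi^*)^{-1}DX, \tag{3.1}$$

$$R(r)=\max\{\operatorname{tr}J(\Sigma)^{-1}:\operatorname{tr}\Sigma\le r^2\}. \tag{3.2}$$

Then

$$R(0)\le R(r)\le R_w=\operatorname{tr}(I_1X'W^2X)^{-1},$$

and all three are of exact order $p$. By (1.3), $R(0)$ is the Cramér–Rao value of the loss when $H$ and $F$ are known. The number $R_w$ is its value with known weights, the best score function and no feedback.

We call a sequence of models (1.1) an *$r$-neighbor* of the reference model if

$$|\tau-\tau^0|^2=O(p),\qquad \max_i|\tau_i-\tau_i^0|\to0,\qquad \log\sigma_i=(g+\gamma)(\tau_i)+m_i, \tag{3.3}$$

where $\gamma$ and $m$ may depend on $N$ and

$$\|\gamma\|_s\le r,\qquad \sup(|\gamma|+|\gamma'|)\to0,\qquad \sum_i m_i^2=o(p). \tag{3.4}$$

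The function $\gamma$ expresses our ignorance of $H$, and the $m_i$ are arbitrary departures from (1.2). The reference model is an $r$-neighbor of itself for every $r$.

**Theorem 1.** *Assume B1–B4 below. For every $s\ge2$, $g\in\mathcal W_s$ and $r>0$, and along every $r$-neighbor,*

$$L(\hat\beta)\le R(r)+o_p(p). \tag{3.5}$$

**Theorem 2.** *Assume B1 and B4, and let $r\ge0$ and $\alpha>0$. Let $\hat b$ be any sequence of estimates, possibly randomized and possibly depending on $F,g,s,r$ and $\beta^0$. Then there is an $r$-neighbor, with $m=0$, along which*

$$\limsup P\{L(\hat b)\ge R(r)-\alpha p\}>0 .$$

Thus $R(r)$ is the local minimax value of the loss, and the single estimate $\hat\beta$ attains it for all $s,g,r$ and $F$ at once. In particular, nothing is lost by not knowing $F$. The conditions are these.

**B1.** $X$ has rank $p$, $p\to\infty$ and $h\log N\to0$.

**B2.** $\max_i|\tau_i|=o(1/\eta)$.

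**B3.** $F$ is symmetric and does not depend on $N$. The $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$.

**B4.** $F$ is symmetric, does not depend on $N$, and has an absolutely continuous density with $I_1,I_2<\infty$.

The proofs are in Appendices B and C. When the leverages are of equal order, B1 allows any $p\to\infty$ with $p\log N=o(N)$. Bounded means satisfy B2. No moments are required, and B4 covers the contaminated normal and the Student distributions, including the Cauchy.

## 4. Errors in the variance model.

Errors $m_i=O(N^{-1/2})$, which are enough to spoil feedback when $p$ is fixed, have $\sum m_i^2=O(1)$. By Theorem 1 they now have no first order effect. The same is true of errors $o((p/N)^{1/2})$.

For larger errors we compare with weighting alone. Let $g_0$ be a fixed continuous function with a finite limit as $|t|\to\infty$; the limit is no restriction if the means are bounded. Put $w_i=e^{-g_0(\tau_i)}$ and

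$$A=\sum_i w_i^2E\psi'(w_i\sigma_i\varepsilon_i)\,x_i'x_i,\qquad B=\sum_i w_i^2E\psi^2(w_i\sigma_i\varepsilon_i)\,x_i'x_i . \tag{4.1}$$

By Lemma A.1 and (A.2) below, the estimate (2.2) computed from all the data with these weights has loss $\operatorname{tr}(A^{-1}BA^{-1})+o_p(p)$.

**Theorem 3.** *Assume only B1–B3, so that the $\sigma_i$ need bear no relation to the means. For every such $g_0$,*

$$L(\hat\beta)\le\operatorname{tr}(A^{-1}BA^{-1})+o_p(p). \tag{4.2}$$

The proof is in Appendix B. If $\sigma_i e^{-g_0(\tau_i)}\to1$ uniformly, however slowly, the right side of (4.2) is

$$E\psi^2\,(E\psi')^{-2}\operatorname{tr}\Big(\sum x_i'x_i/\sigma_i^2\Big)^{-1}+o_p(p),$$

the value for known weights. So $\hat\beta$ has the robustness against misspecification which led Carroll and Ruppert to prefer weighted estimates.

## 5. When all of the feedback can be recovered.

Let $\Gamma=\Phi\Phi^*$ and

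$$\Xi=p^{-1}\operatorname{tr}\{X'D\,\Gamma(\Gamma+pI)^{-1}DX\}. \tag{5.1}$$

Roughly, $\Xi$ is the proportion of the directions of $\beta$ whose effect on the scales can be imitated by a smooth change in $H$.

**Theorem 4.** *Assume B1 and B4, and fix $r>0$.*

*(a) $R(r)=R(0)+o(p)$ if and only if $\Xi\to0$.*

*(b) If the $\tau_i^0$ are bounded, then $\Xi\le C(N/p^{2s+1})^{1/(2s)}$ for every design.*

*(c) Consider a one-way layout with $p$ groups of equal size, whose means $\mu_j$ are at least $c/p$ apart. Then, for some $c'>0$,*

$$R(r)\ge\sum_{j=1}^p\left\{I_1e^{-2g(\mu_j)}+\frac{g'(\mu_j)^2}{I_2^{-1}+c'r^2N/p^{2s+1}}\right\}^{-1}. \tag{5.2}$$

*(d) Suppose that, before normalization, the rows are independent copies of a vector $x$ with $Ex'x=I$. Suppose also that $N^{-1}\sum x_i'x_i\ge cI$ with probability tending to one. Then*

$$p\,\Xi=O_p\big(1+E|E(x\mid x\beta^0)|^2\big).$$

The proof is in Appendix D. Together with Theorems 1 and 2, part (a) is a necessary and sufficient condition for doing as well, along all $r$-neighbors, as if $H$ and $F$ were known.

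Parts (b) and (c) exhibit a threshold for designs with bounded means.

- If $p/N^{1/(2s+1)}\to\infty$, then $L(\hat\beta)\le R(0)+o_p(p)$ under B1–B4, whatever the design. In a one-way layout with normal errors, the contribution of group $j$ to $R(0)$ is its contribution to $R_w$ divided by $1+2H'(\mu_j)^2$.
- If $p=O(N^{1/(2s+1)})$ and $p^{-1}\sum g'(\mu_j)^2$ is bounded away from zero, then in the layout of (c) $R(r)$ exceeds $R(0)$ by a multiple of $p$.
- If $p/N^{1/(2s+1)}\to0$, then in that layout $R(r)=R_w-o(p)$. Robust feedback is then worthless, and the weighted estimate is optimal.

Part (d) shows that the threshold reflects the worst designs. If $E(x\mid x\beta^0)$ is linear, Bessel's inequality bounds its expected squared norm by $2$, so $\Xi\to0$ in probability as soon as $p\to\infty$. Linearity is far more than is needed, since a bound $o(p)$ suffices.

## REFERENCES

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

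Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*; arXiv:2306.14288.

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* 4, 259–273.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10, 1224–1233.

Carroll, R. J. and Ruppert, D. (1982a). Robust estimation in heteroscedastic linear models. *Ann. Statist.* 10, 429–441. Report AFOSR-TR-81-0219 (1981).

Carroll, R. J. and Ruppert, D. (1982b). A comparison between maximum likelihood and generalized least squares in a heteroscedastic linear model. *J. Am. Statist. Assoc.* 77, 878–882.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

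Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190, 115–132.

Jobson, J. D. and Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. *J. Am. Statist. Assoc.* 75, 176–181.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41, 250–268.

Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* 16, 120–133.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Shao, Y., Cook, R. D. and Weisberg, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

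Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* 1, 187–195.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* 31, 252–273.

## APPENDIX A

Throughout, $c$ and $C$ are positive constants not depending on $N$. We first record some standard facts.

If the $\xi_i$ are independent Bernoulli variables with mean $q$, the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) gives

$$P\Big(\tfrac q2I\le\sum\xi_ix_i'x_i\le2qI\Big)\ge1-2pe^{-cq/h}. \tag{A.1}$$

Under B1 this tends to one if $q\ge c\eta$.

Let $\zeta$ consist of independent, centered, uniformly bounded blocks of length one or two. If $T$ has $p$ rows and $\|T\|\le C$, then

$$\operatorname{Var}|T\zeta|^2\le C|T'T|^2\le Cp. \tag{A.2}$$

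For $\gamma\in\mathcal W_s$, both $\sup(|\gamma|+|\gamma'|)$ and the Hölder constant of order $1/2$ of $\gamma'$ are at most $C\|\gamma\|_s$. In particular the rows of $\Phi_t$ have bounded norms, and

$$|\Phi_t-\Phi_{t'}|\le C|t-t'|. \tag{A.3}$$

Finally, if $\Lambda$ is smooth and $\sup|G|\le1$, then

$$\|\Lambda\circ G-\Lambda(0)-\Lambda'(0)G\|_s\le C_\Lambda\sup|G|\;\|G\|_s . \tag{A.4}$$

This follows from the chain rule, Hölder's inequality and the Gagliardo–Nirenberg inequality $\|G^{(j)}\|_{L^{2s/j}}\le C(\sup|G|)^{1-j/s}\|G^{(s)}\|_{L^2}^{j/s}$.

**Lemma A.1.** *Assume B1–B3. Let $S$ be $V$, $S_1$, $S_2$ or the whole sample, and let $q\ge\eta$ be its inclusion probability. Let the weights $w_i$ lie in a fixed compact subset of $(0,\infty)$ and depend only on the split and the observations outside $S$. Condition on these, define $A$ by (4.1) with the sum over $S$, and put*

$$\bar\delta=A^{-1}\sum_{i\in S}w_ix_i'\psi(w_i\sigma_i\varepsilon_i).$$

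*Then*

$$|\tilde\beta(S,w)-\beta-\bar\delta|=O_p(\eta p^{1/2}).$$

*Moreover, on the event in (A.1) for $S$, each $v'\bar\delta$ is conditionally centered and sub-Gaussian with variance factor $C|v|^2/q$.*

*Proof.* Work on that event. Then $A\ge cqI$, and the last assertion is Hoeffding's inequality. Hence $\bar u=X\bar\delta$ satisfies

$$\max|\bar u_i|=O_p\{(h\log N/q)^{1/2}\}=o_p(1),\qquad E\sum\bar u_i^4\le Chp/q^2 .$$

By B2 the penalty vanishes near $\beta+\bar\delta$ with probability tending to one. A Taylor expansion then shows that the gradient of (2.2) at this point is $K\bar\delta+X'z$, where $|z_i|\le C\bar u_i^2$ and

$$K=\sum_{i\in S}w_i^2\{\psi'(w_i\sigma_i\varepsilon_i)-E\psi'(w_i\sigma_i\varepsilon_i)\}x_i'x_i .$$

Given the $|\varepsilon_i|$, the matrix $K$ is fixed, while $\bar\delta$ is centered with covariance at most $(C/q)I$. Since $E|K|^2\le C\sum h_i^2\le Chp$, the gradient has norm $O_p\{(hp)^{1/2}/q\}$.

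Choose $y_0$ with $P(|\varepsilon_1|\le y_0)\ge1/2$. If $|\varepsilon_i|\le y_0$, the $i$th term of (2.2) has second derivative at least $c\eta^2$ as a function of $x_ib$. This comes from $\psi'$ where $|x_ib|\le1/\eta$, and from the penalty elsewhere. Applying (A.1) to the indicators of $\{i\in S,\ |\varepsilon_i|\le y_0\}$, we see that (2.2) is strongly convex with modulus $c\eta^2q$, with probability tending to one. The minimizer is therefore within $O_p\{(hp)^{1/2}\eta^{-4}\}$ of $\beta+\bar\delta$. Since $h\le\eta^{10}$, the lemma follows. $\square$

For a fixed candidate put $u=t-\tau$ and $\omega_i=\min(|u_i|,|u_i|^{3/2})$. The lemma gives $u=\bar u+d$ with $\max|\bar u_i|=o_p(1)$ and $|d|^2=o_p(p)$, and $\omega_i^2\le C(|\bar u_i|^3+d_i^2)$. With (A.2), this yields

$$P(|u|^2\le Cp)\to1,\qquad \sum\omega_i^2=o_p(p). \tag{A.5}$$

The constant depends on the candidate only through $\pi_k$. For each $\nu>0$ it follows that $|u_i|>\nu$ for only $o_p(p)$ indices.

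**Lemma A.2.** *Under B1–B3, for every fixed candidate $k$,*

$$|\hat\beta-\beta|\le|\hat\beta_k-\beta|+o_p(p^{1/2}).$$

*Proof.* Candidate $k$ is on the list for large $N$. Put $e=\tilde\beta(V,1)-\beta$ and $e_l=\hat\beta_l-\beta$. Let $v_l$ be a unit vector in the direction of $e_l-e_k$. The $v_l$ do not depend on the errors in $V$, so by Lemma A.1

$$\xi=\max_{l\le1/\eta}|v_l'e|=O_p(1/\eta)+O_p(\eta p^{1/2})=o_p(p^{1/2}).$$

The selected index $l$ satisfies $|e_l-e|\le|e_k-e|$. Hence

$$|e_l|^2-|e_k|^2\le2e'(e_l-e_k)\le2\xi(|e_l|+|e_k|),$$

and so $|e_l|\le|e_k|+2\xi$. $\square$

**Lemma A.3.** *We have*

$$R(r)=\min\big\{|T_1|^2/I_1+|T_2|^2/I_2+r^2\|T_2\Phi\|^2:\ T_1WX+T_2DX=I\big\}. \tag{A.6}$$

*The minimizer satisfies $T_1T_1'/I_1+T_2T_2'/I_2\le(I_1X'W^2X)^{-1}$.*

*Proof.* The term $r^2\|T_2\Phi\|^2$ is the maximum of $\operatorname{tr}(T_2\Phi\Sigma\Phi^*T_2')$ over $\Sigma\ge0$ with $\operatorname{tr}\Sigma\le r^2$. We may restrict $\Sigma$ to the finite-dimensional range of $\Phi^*$. The resulting objective is strictly convex and coercive in $T$, and linear in $\Sigma$ on a compact convex set. It therefore has a saddle point.

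For fixed $\Sigma$, the minimizing $T$ is the generalized least squares matrix for the design with blocks $WX$ and $DX$, and the block diagonal covariance with blocks $I_1^{-1}I$ and $I_2^{-1}I+\Phi\Sigma\Phi^*$. Its covariance matrix is $J(\Sigma)^{-1}\le(I_1X'W^2X)^{-1}$. Both claims follow. $\square$

The same proof applies to (2.3). By (A.1), the norms $\|\hat T_1\|$ and $\|\hat T_2\|$ are thus bounded with probability tending to one.

## APPENDIX B

**Proof of Theorem 1.** By Lemma A.2 it suffices to find, for each $\alpha'>0$, one candidate whose loss is at most $R(r)+\alpha'p$ with probability tending to one.

*Choice of the candidate.* Fix a small $\alpha>0$ and take $\pi_k\le\alpha$. For $\psi_k,\chi_k$ as in Section 2, integration by parts gives

$$a_1:=E\psi_k'(\varepsilon_1)=E\psi_k\ell_1,\qquad a_2:=E\varepsilon_1\chi_k'(\varepsilon_1)=E\chi_k\ell_2 .$$

Choose $\psi_k$ and $\chi_k$ so close to $\ell_1$ and $\ell_2$ in $L^2(F)$ that $a_1$ and $\operatorname{Var}\psi_k$ are within a factor $1\pm\alpha$ of $I_1$, and $a_2$ and $\operatorname{Var}\chi_k$ are within a factor $1\pm\alpha$ of $I_2$.

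Next let $\nu>0$ be much smaller. Use the true $s$, adjust the additive constant in $\chi_k$, and choose the remaining parameters so that

$$|E\chi_k(\varepsilon_1)|\le\nu,\qquad |j_l-a_l|\le\nu\ \ (l=1,2),\qquad \|g_k-g\|_s\le\nu,\qquad r\le r_k\le r+\nu .$$

Below, $C$ and the constants in $O(\cdot)$ may depend on $\alpha$ but not on $\nu$, while $C_0$ depends on neither. Let $\hat R$ be the minimum in (2.3). Taking $T_2=0$ there shows that $\hat R\le Cp$ with probability tending to one.

*The loss is bounded by $\hat R$.* Condition on the split and on the observations in $S_1$. Put $G=g+\gamma-g_k$. For large $N$,

$$\|G\|_s\le r+\nu,\qquad \sup(|G|+|G'|)\le C\nu .$$

For $i\in S_2$ we have $\hat w_i(Y_i-t_i)=e^{v_i}\varepsilon_i-\hat w_iu_i$, where $v_i=\log\sigma_i-g_k(t_i)$ is bounded and

$$v_i=G(t_i)-g_k'(t_i)u_i+m_i+O(\nu|u_i|+\omega_i).$$

Let $\Lambda(v)=E\chi_k(e^v\varepsilon_1)$. This function is smooth with bounded derivatives, and $\Lambda'(0)=a_2$. By symmetry of $F$, uniformly in $v$,

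$$E\psi_k(e^v\varepsilon_1-y)=-yE\psi_k'(e^v\varepsilon_1)+O(|y|\wedge y^2),$$

$$E\chi_k(e^v\varepsilon_1-y)=\Lambda(v)+O(|y|\wedge y^2).$$

Also $E\psi_k'(e^v\varepsilon_1)$ is bounded and Lipschitz in $v$. It follows that, with $\mu=\Lambda\circ G$,

$$E\boldsymbol\psi_i=-j_1\hat w_iu_i+O(\nu|u_i|+\omega_i+|m_i|),$$

$$E\boldsymbol\chi_i=\mu(t_i)-j_2g_k'(t_i)u_i+O(\nu|u_i|+\omega_i+|m_i|).$$

Insert these in (2.4). Since $u=X(\tilde\beta-\beta)$, the constraint in (2.3) cancels $\tilde\beta-\beta$. By (A.5), (3.4) and the bound on $\|\hat T_l\|$,

$$\hat\beta_k-\beta=Z+\hat T_2\Phi_t\mu/j_2+z,\qquad |z|\le C\nu p^{1/2}+o_p(p^{1/2}), \tag{B.1}$$

where

$$Z=\hat T_1(\boldsymbol\psi-E\boldsymbol\psi)/j_1+\hat T_2(\boldsymbol\chi-E\boldsymbol\chi)/j_2 .$$

By (A.4), $\|\mu\|_s/j_2\le r_k+C\nu$. Also $\|\hat T_2\Phi_t\|^2\le\hat R/r^2\le Cp$. The second term of (B.1) therefore has squared norm at most $r_k^2\|\hat T_2\Phi_t\|^2+C\nu p$. It is conditionally fixed, so its inner product with $Z$ is $O_p(p^{1/2})$.

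The variables $\psi_k(\varepsilon_1)$ and $\chi_k(\varepsilon_1)$ are uncorrelated. If $|u_i|+|m_i|\le\nu$, the conditional covariance matrix of $(\boldsymbol\psi_i,\boldsymbol\chi_i)$ is within $C\nu$ of $\operatorname{diag}(\operatorname{Var}\psi_k,\operatorname{Var}\chi_k)$. There are $o_p(p)$ other indices, and each contributes a bounded amount to $E|Z|^2$. By (A.2),

$$|Z|^2\le(1+C_0\alpha)\big(|\hat T_1|^2/j_1+|\hat T_2|^2/j_2\big)+C\nu p+o_p(p).$$

Altogether,

$$L(\hat\beta_k)\le(1+C_0\alpha)\hat R+C\nu p+o_p(p). \tag{B.2}$$

*$\hat R$ is bounded by $R(r)$.* We construct a feasible point for (2.3) from the minimizer $(T_1,T_2)$ of (A.6). By Lemma A.3, $\|T_l\|\le C$ and so $|T_l|^2\le Cp$. Let $q=1-\eta-\pi_k$ and $\Delta=q^{-1}\operatorname{diag}(1\{i\in S_2\})$. The entries of $\Delta$ are independent with mean one. Computing variances, and using (A.3) and $|t-\tau^0|^2=O_p(p)$, we obtain

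$$|T_l\Delta|^2=|T_l|^2/q+O_p(p^{1/2}),\qquad |T_2(\Delta\Phi_t-\Phi)|^2=O_p(p).$$

The second matrix thus has only $O_p(1)$ singular values greater than $\nu p^{1/2}$. Let $\Pi$ be the orthogonal projection of $R^p$ which removes the corresponding left singular vectors, and put $\tilde T_2=\Pi T_2\Delta$. Then

$$\|\tilde T_2\Phi_t\|\le\|T_2\Phi\|+\nu p^{1/2},\qquad |\tilde T_2|\le|T_2\Delta| . \tag{B.3}$$

The amount by which $(T_1\Delta,\tilde T_2)$ fails to satisfy the constraint is

$$K=I-T_1\Delta\hat WX-\tilde T_2\hat DX=T_1(W-\Delta\hat W)X+T_2(D-\Delta\hat D)X+(I-\Pi)T_2\Delta\hat DX .$$

The last term has Hilbert–Schmidt norm $O_p(1)$. For the other two we use

$$E|T_1(I-\Delta)WX|^2+E|T_2(I-\Delta)DX|^2\le Chp$$

and

$$|(W-\hat W)X|^2+|(D-\hat D)X|^2\le C\sum h_i(\nu^2+|t_i-\tau_i^0|)\le C\nu^2p+O_p(h^{1/2}p).$$

Hence $|K|^2\le C\nu^2p+o_p(p)$. Now set

$$\tilde T_1=T_1\Delta+K(X'\Delta\hat W^2X)^{-1}X'\hat W\Delta .$$

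The pair $(\tilde T_1,\tilde T_2)$ is feasible for (2.3), and $|\tilde T_1-T_1\Delta|\le C|K|$ by (A.1). With (B.3), this gives

$$\hat R\le(1+C_0\alpha)R(r)+C\nu p+o_p(p).$$

Combine this with (B.2) and $R(r)\le C_0p$. Choosing first $\alpha$ and then $\nu$ small completes the proof. $\square$

**Proof of Theorem 3.** Take a weighted candidate with $\pi_k\le\alpha$ and $\sup|g_k-g_0|\le\nu$. Let $\hat A,\hat B$ be the matrices (4.1) formed with the weights $\hat w_i$ and summed over $S_2$. By Lemma A.1 and (A.2),

$$L(\hat\beta_k)=\operatorname{tr}(\hat A^{-1}\hat B\hat A^{-1})+o_p(p).$$

The functions $y\mapsto E\psi'(y\varepsilon_1)$ and $y\mapsto E\psi^2(y\varepsilon_1)$ are uniformly continuous on compact sets, and $g_k$ is Lipschitz. So if $\nu$ is small enough, (A.5) shows that changing $\hat w_i$ to $w_i$ changes the coefficients of $x_i'x_i$ by at most $\alpha$, except at $o_p(p)$ indices. The exceptional indices contribute matrices of bounded norm and rank $o_p(p)$.

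For bounded constants $c_i$, and $q=1-\eta-\pi_k$,

$$E\Big|\sum(1\{i\in S_2\}-q)c_ix_i'x_i\Big|^2\le Chp .$$

Therefore $|\hat A-qA|+|\hat B-qB|\le C_0\alpha p^{1/2}+o_p(p^{1/2})$. All four matrices have bounded norms, and $A$ and $\hat A$ have bounded inverses with probability tending to one. Thus

$$L(\hat\beta_k)\le\operatorname{tr}(A^{-1}BA^{-1})+C_0\alpha p+o_p(p).$$

Lemma A.2 now gives (4.2). $\square$

## APPENDIX C

**Proof of Theorem 2.** Fix a large $\kappa$. Constants written $C_0$ do not depend on $\kappa$.

*The prior.* Let $\Sigma$ attain the maximum in (3.2), with range in that of $\Phi^*$. Delete its eigenvalues greater than $\kappa/p$; there are at most $r^2p/\kappa$ of them. This changes $J(\Sigma)^{-1}$ by a matrix of at most that rank and of bounded norm. Then multiply by $1-1/\kappa$, which increases $J(\Sigma)$ by at most the factor $(1-1/\kappa)^{-1}$. Write the result as $\Psi\Psi^*$, with $\Psi$ defined on a Euclidean space, and put $J=J(\Psi\Psi^*)$. We have

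$$\|\Psi\|^2\le\kappa/p,\qquad |\Psi|^2\le(1-1/\kappa)r^2,\qquad \operatorname{tr}J^{-1}\ge R(r)-C_0p/\kappa. \tag{C.1}$$

Let $\delta\sim N(0,\kappa I)$ and $z\sim N(0,I)$ be independent. Take

$$\beta=\beta^0+\delta,\qquad \gamma=\Psi z,\qquad \log\sigma_i=(g+\gamma)(\tau_i).$$

With prior probability tending to one, $|\delta|^2\le2\kappa p$. By B1, $\max|x_i\delta|=o_p(1)$. Since $\operatorname{Var}\|\gamma\|_s^2\le2\kappa r^2/p$, we also have $\|\gamma\|_s\le r$ with probability tending to one.

The Gaussian variables $\gamma_0$, $\gamma_1(t)$ and $\gamma_1'(t)$ have variances at most $C/p$. Hence

$$E\int(\gamma_1^4+\gamma_1'^4)\le Cr^2/p .$$

Together with the Hölder bounds of Appendix A, this gives $\sup(|\gamma|+|\gamma'|)=o_p(1)$. So there are sets $\Theta_N$ of parameters, of prior probability tending to one and with $|\delta|^2\le2\kappa p$ on them, such that every sequence chosen from them is an $r$-neighbor.

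*The Bayes risk.* Let $\hat\delta$ be a bounded estimate of $\delta$. By B4 the location-scale family is differentiable in quadratic mean, and $(\tau_i,\log\sigma_i)$ is continuously differentiable in $\theta=(\delta,z)$. Thus $E_\theta\hat\delta$ is differentiable, with derivative given by the score, and this derivative grows at most exponentially in $|\theta|$. Let $\mathcal S$ be the sum of the likelihood score and the prior score for $\theta$. Integration by parts gives $E(\hat\delta-\delta)\mathcal S'=[\,I\ \ 0\,]$.

Let $Q$ be a matrix with $p$ columns, partitioned into blocks $Q_1,Q_2$ corresponding to $\delta$ and $z$. Expanding $E|\hat\delta-\delta-Q'\mathcal S|^2\ge0$, and using the orthogonality of $\ell_1$ and $\ell_2$, we obtain

$$\begin{aligned}E|\hat\delta-\delta|^2\ge{}&2\operatorname{tr}Q_1-I_1E|W_\theta XQ_1|^2-I_2E|D_\theta XQ_1+\Phi_\tau\Psi Q_2|^2\\&-|Q_1|^2/\kappa-|Q_2|^2 .\end{aligned} \tag{C.2}$$

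Here $W_\theta$ and $D_\theta$ are $W$ and $D$ computed from $g+\gamma$ and $\tau$. With $P=\Phi\Psi$, choose

$$Q_1=J^{-1},\qquad Q_2=-(I_2^{-1}I+P'P)^{-1}P'DXQ_1 .$$

The operator norms of $Q_1$, $Q_2$ and $PQ_2$ are at most $C_0$.

The difference $\tau_i-\tau_i^0$ is $N(0,\kappa h_i)$. Given $\delta$, the variables $\gamma(\tau_i)$ and $\gamma'(\tau_i)$ are centered normal with variances at most $C/p$. It follows that

$$E|(W_\theta-W)X|^2+E|(D_\theta-D)X|^2=o(p).$$

By (A.3) and (C.1), $E|(\Phi_\tau-\Phi)\Psi Q_2|^2=O(1)$. We may therefore replace $W_\theta,D_\theta,\Phi_\tau$ in (C.2) by $W,D,\Phi$, with error $o(p)$. For our choice of $Q_2$,

$$I_2|DXQ_1+PQ_2|^2+|Q_2|^2=\operatorname{tr}\{Q_1'X'D(I_2^{-1}I+PP')^{-1}DXQ_1\}.$$

So (C.2) and (C.1) give

$$E|\hat\delta-\delta|^2\ge\operatorname{tr}J^{-1}-C_0p/\kappa-o(p)\ge R(r)-2C_0p/\kappa-o(p). \tag{C.3}$$

*Conclusion.* Suppose that $P\{L(\hat b)\ge R(r)-\alpha p\}\to0$ along every $r$-neighbor with $m=0$. Then the convergence is uniform on $\Theta_N$. Let $\hat\delta$ be the projection of $\hat b-\beta^0$ on the ball of radius $(2\kappa p)^{1/2}$. On $\Theta_N$ projection does not increase the loss, and $|\hat\delta-\delta|^2/p$ is uniformly integrable under the prior. Hence

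$$E|\hat\delta-\delta|^2\le R(r)-\alpha p+o(p).$$

This contradicts (C.3) when $\kappa$ is large. $\square$

## APPENDIX D

**Proof of Theorem 4.** Put $M=\Gamma(\Gamma+pI)^{-1}$ and $Z=DX$, so that $p\,\Xi=\operatorname{tr}Z'MZ$. Since $M\le I$ and $M\le\Gamma/p$, every $N\times p$ matrix $\tilde Z$ satisfies

$$p\,\Xi\le2|Z-\tilde Z|^2+2|\Phi^*\tilde Z|^2/p. \tag{D.1}$$

(a) Let $J_0=J(0)$. The minimizer of (A.6) for $r=0$ is

$$T_1^0=I_1J_0^{-1}X'W,\qquad T_2^0=I_2J_0^{-1}X'D .$$

By Pythagoras' theorem, the objective of (A.6) at any feasible $T$ equals

$$R(0)+|T_1-T_1^0|^2/I_1+|T_2-T_2^0|^2/I_2+r^2\|T_2\Phi\|^2. \tag{D.2}$$

Suppose $R(r)=R(0)+o(p)$. The minimizer then has $|T_2-T_2^0|^2=o(p)$ and $\|T_2\Phi\|^2=o(p)$. Apply (D.1) with $\tilde Z=T_2'J_0/I_2$. Because $\Phi^*\tilde Z$ has rank at most $p$, both terms are $o(p)$, and $\Xi\to0$.

Conversely, suppose $\Xi\to0$. For $0<\nu\le1$ let $M_\nu=\Gamma(\Gamma+\nu pI)^{-1}$, so that $M_\nu^2\le M/\nu$. Take

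$$T_2=T_2^0(I-M_\nu),\qquad T_1=T_1^0+T_2^0M_\nu DX(X'W^2X)^{-1}X'W .$$

This pair is feasible, and $|T_l-T_l^0|^2\le Cp\,\Xi/\nu$. Moreover $\|(I-M_\nu)\Phi\|^2\le\nu p/4$. By (D.2), $R(r)\le R(0)+C\nu p+o(p)$ for every $\nu$.

(b) Divide an interval containing the means into $K$ equal parts. Let $\Pi$ project $R^N$ on the vectors of values, at the $\tau_i^0$, of piecewise polynomials of degree less than $s$. Its rank is at most $sK$. The Taylor remainder at each $\tau_i^0$ is a linear functional on $\mathcal W_s$ of norm at most $CK^{1/2-s}$, so

$$|(I-\Pi)\Phi|^2\le CNK^{1-2s}.$$

With $\tilde Z=(I-\Pi)Z$, (D.1) gives $p\,\Xi\le CK+CNK^{1-2s}/p$. Take $K=\lceil(N/p)^{1/(2s)}\rceil$.

(c) Here $X_{ij}=(p/N)^{1/2}$ if observation $i$ is in group $j$, and is zero otherwise. Rescaling a fixed bump function gives $\varphi_j$ with $\varphi_j(\mu_l)=1\{j=l\}$ and $\|\varphi_j\|_s^2\le Cp^{2s-1}$. The operator

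$$\Sigma=c'r^2p^{-2s}\sum_j\varphi_j\otimes\varphi_j$$

has trace at most $r^2$ if $c'$ is small, and $\Phi\Sigma\Phi^*=c'r^2(N/p^{2s+1})XX'$. The matrix $J(\Sigma)$ is then diagonal, and $\operatorname{tr}J(\Sigma)^{-1}$ is the right side of (5.2).

(d) Write the unnormalized design matrix as $\bar X+\tilde X$, where the $i$th row of $\bar X$ is $E(x_i\mid\tau_i^0)$. With probability tending to one,

$$p\,\Xi\le CN^{-1}\{|\bar X|^2+\operatorname{tr}(\tilde X'DMD\tilde X)\}.$$

Given $\tau^0$, the matrices $D$ and $M$ are fixed, and the rows of $\tilde X$ are independent and centered. Also $M_{ii}\le\Gamma_{ii}/p\le C/p$. The trace therefore has expectation at most $(C/p)NE|x|^2=CN$. Finally $E|\bar X|^2=NE|E(x\mid x\beta^0)|^2$, and Markov's inequality completes the proof. $\square$
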